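# On the Optimal Sample Size for Decision Fusion Functions of Bounded Crossing Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**— A theorem of Rao states that a fusion function of bounded variation in each of $n$ unknown probabilities can be implemented from $O((M/\epsilon)^2[n\ln(M/\epsilon)+\ln(1/\delta)])$ examples. Here $M$ bounds the cost, and the precision $\epsilon$ and failure probability $\delta$ are small. We show that this statement fails: for $n\ge2$, every method may need a sample exponential in the number of detectors. We replace the hypothesis by a stronger one, a bound on the *crossing variation*, which compares variation along paths of parameters with that of threshold tests of order $d$. If the normalized cost has mean crossing variation at most $V\ge1$, then empirical minimization needs only $O((M/\epsilon)^2[n\ln(2dV)+\ln(1/\delta)])$ examples. This order is optimal in the worst case, among all methods, for every $n$, $d$ and $V$. We also find the minimax expected excess cost, up to absolute constants, for every finitely supported distribution of the variation bound. For systems with a known dependence on $n$ independent hidden events, the factor $\ln(M/\epsilon)$ improves to at most $\ln\ln(\kappa M/\epsilon)$, where $\kappa$ measures how much the detector outputs reveal about these events.

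**Keywords**— Distributed decision fusion, empirical minimization, bounded variation, crossing number, minimax sample size.

## I. Introduction

A fusion center must turn the decisions of several detectors into a single decision. When their distribution is known, the best rule is a likelihood ratio test, for which many explicit formulas are available [18]. These formulas contain probabilities that, for a real system, have to be learned from measurements. Rao gave finite sample guarantees for Lipschitz formulas in [14], and treated discontinuous ones in [15] under a bounded variation hypothesis. In this paper we show that the latter hypothesis is insufficient, give a notion of variation that suffices, and determine the resulting sample size up to absolute constants.

Consider $N$ detectors with joint output $u\in\{H_0,H_1\}^N$. Let $z=(u,H)$, where $H$ is the true hypothesis. A fusion rule with parameter $q\in[0,1]^n$ decides $H_1$ with probability $r(q,u)$. For a test of the form $R(q,u)>0$, the function $r$ is the indicator of that inequality. If deciding $H_i$ under $H_j$ costs $C_{ij}\in[0,M]$, the cost at $z=(u,H_j)$ is

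$$c(q,z)=C_{0j}+(C_{1j}-C_{0j})\,r(q,u). \tag{1.1}$$

Our general upper bounds allow any cost $c(q,z)\in[0,M]$. Write $C(q)=\mathbf E\,c(q,z)$ and $C^*=\inf_qC(q)$. When the rule is Bayes optimal at the true parameter $p$, we have $C^*=C(p)$.

Given an iid sample $z^1,\dots,z^l$, a method *succeeds* if, with probability at least $1-\delta$, it returns a rule of expected cost at most $C^*+\epsilon$. Throughout, $0<\epsilon\le M/32$ and $0<\delta\le1/8$. In lower bounds, a method may be randomized and may return any fusion rule.

Theorem 1 of [15] asserts that empirical minimization succeeds with

$$l=\frac{256M^2}{\epsilon^2}\left[4n\ln\frac{8eM}{\epsilon}+\ln\frac{16}{\delta}\right] \tag{1.2}$$

examples when the fusion function and the cost have bounded variation in each coordinate.

The closest other results come from learning theory. For Boolean combinations of $k$ polynomial tests of degree $d$, Warren's theorem [19] gives VC dimension $O(n\ln(2dk))$ [11]. For multilinear models it gives $O(n\ln(2n))$; see [12]. Balcan et al. [2] bound the pseudo-dimension when the cost has few pieces as a function of the parameter, or few oscillations when $n=1$. Later work treats uniform approximations of such costs [3], structured costs with several parameters [13], and a bounded expected number of pieces for one parameter [16, Proposition E.15]. Our hypothesis instead weighs each change of the cost by its size. It permits infinitely many surfaces of discontinuity and does not bound the pseudo-dimension.

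Our main result, Theorem 1, is that the worst-case sample size for mean crossing variation $V$ of order $d$ is

$$\Theta\!\left(\frac{M^2}{\epsilon^2}\left[n\ln(2dV)+\ln\frac1\delta\right]\right). \tag{1.3}$$

Thus the factor $\ln(M/\epsilon)$ disappears, and the variation enters logarithmically. The hypothesis covers Lipschitz costs and Boolean combinations of threshold tests. For $n=d=1$ it is ordinary bounded variation. For $n\ge2$ it is stronger than the hypothesis of [15], and Theorem 2 shows that some strengthening is unavoidable. Theorem 3 gives the optimal rate in terms of the whole distribution of the variation. Theorem 4 applies Theorem 1 to Bayes rules with hidden events, where it improves on the VC bound.

Section II develops crossing variation. Section III contains the theorems and their proofs.

## II. Fusion Functions of Bounded Crossing Variation

A polynomial is *multi-affine* if it is affine in each variable separately. Let $\phi(t)=\mathbf P[t>\tau]$, where $\tau$ is uniform on $[-1,1]$. The function $\phi$ is $\frac12$-Lipschitz. For an integer $d\ge1$, a *test of order $d$* is a function on $[0,1]^n$ of one of two kinds:

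- a *hard test* $\mathbf 1\{g(q)>0\}$, where $g$ is a polynomial of total degree at most $d$;
- a *soft test* $\phi(2^dg(q))$, where $g$ is multi-affine, of any total degree, and $|g|\le1$ on $[0,1]^n$.

A *path* is a finite sequence $\Gamma=(q^0,\dots,q^k)$ in $[0,1]^n$, with repetitions allowed. Put

$$\operatorname{var}(h,\Gamma)=\sum_{i=1}^k|h(q^i)-h(q^{i-1})|,\qquad \operatorname{cr}_d(\Gamma)=\sup_T\operatorname{var}(T,\Gamma),$$

where $T$ ranges over the tests of order $d$. The *crossing variation* $V_d(h)$ is the least $V\ge0$, possibly infinite, such that

$$\operatorname{var}(h,\Gamma)\le V\operatorname{cr}_d(\Gamma)\quad\text{for every path }\Gamma. \tag{2.1}$$

Normalizing variation by a crossing number is due to Ashton and Doust [1], who used lines in the plane for problems in operator theory; see also [8]. Crossing numbers were linked to packing bounds by Chazelle and Welzl [6].

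The following facts show the scope of the definition.

(i) If $|h(q)-h(q')|\le\sum_k a_k|h_k(q)-h_k(q')|$ for all $q,q'$, with $a_k\ge0$, then $V_d(h)\le\sum_ka_kV_d(h_k)$. Hence a Boolean combination of $k$ hard tests has $V_d\le k$. Finite crossing variation is preserved by sums, products, maxima and minima. For the cost (1.1), $V_d(c(\cdot,z)/M)\le V_d(r(\cdot,u))$.

(ii) If $\psi:\mathbb R\to\mathbb R$ has total variation $B$ and $\deg g\le d$, then $V_d(\psi\circ g)\le B$. Indeed, let $t_1<\dots<t_k$ be the values of $g$ on a path. On that path,
$$\psi(g)=\psi(t_1)+\sum_{i<k}[\psi(t_{i+1})-\psi(t_i)]\,\mathbf 1\{g>t_i\}.$$

(iii) By (i) and (ii), a function with Euclidean Lipschitz constant $L$ has $V_1\le nL$.

(iv) Along a monotone axis-parallel path, a hard test switches at most $d$ times and a soft test is monotone. So $h$ has variation at most $dV_d(h)$ in each coordinate. The hypothesis of [15] amounts to imposing (2.1) on these paths only. For $n=1$, this and (ii) show that $V_1$ is the usual total variation.

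We now prepare the proofs. For a finitely supported distribution $\mu$ on the tests of order $d$, let

$$\rho_\mu(q,q')=\mathbf E_{T\sim\mu}|T(q)-T(q')|.$$

**Lemma 1:** *Let $V_d(h)\le V<\infty$, let $Q\subset[0,1]^n$ be finite, and let $\eta>0$. There is a $\mu$ such that $|h(q)-h(q')|\le V\rho_\mu(q,q')+\eta$ for all $q,q'\in Q$.*

*Proof:* For a pair $e=\{q,q'\}\subset Q$, write $\Delta_eh=|h(q)-h(q')|$. Given weights $w_e\ge0$, form a path that visits the pairs in turn and goes back and forth $\lfloor kw_e\rfloor$ times along $e$. The variation of a test $T$ on this path is $2k\sum_ew_e\Delta_eT+O(1)$, uniformly in $T$. The same formula holds for $h$. Letting $k\to\infty$ in (2.1) gives

$$\sup_T\sum_ew_e(V\Delta_eT-\Delta_eh)\ge0. \tag{2.2}$$

Suppose the convex hull of the vectors $(V\Delta_eT-\Delta_eh)_e$ missed the open convex set $\{v:v_e>-\eta\text{ for all }e\}$. A separating hyperplane would give nonnegative weights with sum 1 for which the supremum in (2.2) is at most $-\eta$. So the two sets meet, and a point of the intersection gives $\mu$. ∎

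A soft test may have degree $n$. The next lemma reduces this degree by expanding about a random point of a fixed grid. It uses the classical orthogonal decomposition of a function of independent variables [10].

**Lemma 2:** *Let $g$ be multi-affine with $|g|\le1$ on $[0,1]^n$, and let $g_{y,j}$ be its Taylor polynomial of total degree $j$ about $y$. Fix $q\in[0,1]^n$, and let $9Y_1,\dots,9Y_n$ be independent binomial variables with parameters $(9,q_i)$. Then*

$$\mathbf E\,|g_{Y,j}(q)-g(q)|\le2^{-j-1}.$$

*Proof:* Write $g(y)=\sum_Sa_S\prod_{i\in S}(y_i-q_i)$, and let $G_s(y)$ collect the terms with $|S|=s$. Put

$$W_s=\sum_{|S|=s}a_S^2\prod_{i\in S}q_i(1-q_i).$$

If the $X_i$ are independent Bernoulli variables with means $q_i$, then $\sum_sW_s=\mathbf E\,g(X)^2\le1$. The variables $G_s(Y)$ are orthogonal, and $\mathbf E\,G_s(Y)^2=9^{-s}W_s$.

We have $g(y+t(q-y))=\sum_s(1-t)^sG_s(y)$. Truncating at degree $j$ in $t$ and setting $t=1$ gives $g_{y,j}(q)$. For $s\ge1$ we have $\sum_{i\le j}(-1)^i\binom si=(-1)^j\binom{s-1}j$, and $G_0=g(q)$. Hence

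$$g_{y,j}(q)-g(q)=(-1)^j\sum_{s>j}\binom{s-1}jG_s(y).$$

At $y=Y$ the second moment is $\sum_{s>j}\big[\binom{s-1}j3^{-s}\big]^2W_s$. The identity $\sum_{s>j}\binom{s-1}jt^s=(t/(1-t))^{j+1}$ at $t=1/3$ bounds each bracket by $2^{-j-1}$. The Cauchy–Schwarz inequality completes the proof. ∎

We use Warren's theorem in the following form [4, Lemma 17]. If $g_1,\dots,g_m$ are polynomials of degree at most $j\ge1$ in $n\le m$ variables, then the vector $(\mathbf 1\{g_i>0\})_{i\le m}$ takes at most $2(2emj/n)^n$ values. The random selection in the next proof follows Dudley [9].

**Lemma 3:** *Let $0<\alpha\le1$. If the distinct points of a finite set $Q$ satisfy $\rho_\mu(q,q')>\alpha$, then $|Q|\le(20d/\alpha)^{4n}$.*

*Proof:* Set $j=d+\lceil\log_2(1/\alpha)\rceil\le2d/\alpha$. For a soft test $T=\phi(2^dg)$ let $T_y=\phi(2^dg_{y,j})$, and for a hard test let $T_y=T$. By Lemma 2, each $q$ has a point $y\in\{0,\frac19,\dots,1\}^n$ with

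$$\mathbf E_{T\sim\mu}|T(q)-T_y(q)|\le2^{d-j-2}\le\alpha/4.$$

Some $y$ serves a subset $Q'$ with $|Q'|\ge|Q|/10^n$. Distinct points of $Q'$ satisfy $\mathbf E_T|T_y(q)-T_y(q')|>\alpha/2$.

Draw $T\sim\mu$. If it is soft, replace it by $\mathbf 1\{2^dg_{y,j}>\tau\}$, with $\tau$ uniform on $[-1,1]$. The result is a hard test of degree at most $j$ that separates any given pair of $Q'$ with probability greater than $\alpha/2$.

Write $|Q'|=x^n$. The lemma is immediate if $x<e$, so assume $x\ge e$. Draw $m=\lceil(4/\alpha)n\ln x\rceil$ such tests independently, noting that $n\le m\le(5/\alpha)n\ln x$. Since $\binom{|Q'|}2e^{-\alpha m/2}<1$, some draw separates all pairs. Warren's theorem gives

$$x\le4emj/n\le55(j/\alpha)\ln x\le55(j/\alpha)\sqrt x.$$

Thus $x\le(110d/\alpha^2)^2$, and $|Q|\le(10x)^n\le(20d/\alpha)^{4n}$. ∎

For a class of functions $h$ with values in $[0,1]$, let

$$\mathrm{Rad}=\mathbf E_\sigma\sup_h\frac1l\sum_i\sigma_ih(z^i),$$

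where the $\sigma_i$ are independent uniform signs. Let $D(\alpha)$ be the largest number of members at pairwise empirical $L^2$ distance greater than $\alpha$. Symmetrization and Dudley's inequality [5, Chapters 11 and 13] state that

$$\mathbf E\sup_h\Big[\mathbf Eh-\frac1l\sum_ih(z^i)\Big]\le2\,\mathbf E\,\mathrm{Rad},\qquad \mathrm{Rad}\le\frac{12}{\sqrt l}\int_0^1\sqrt{\ln D(\alpha)}\,d\alpha. \tag{2.3}$$

Our lower bounds use Assouad's standard argument [17, Chapter 2]. Errors cost $M$ and correct decisions cost 0. Fix a distribution of $u$, and partition its support into $m$ cells of masses $w_k$. Given $0<\beta_k\le\frac12$ and $b\in\{-1,1\}^m$, define $P_b$ by

$$P_b(H_1\mid u)=(1+b_k\beta_k)/2\quad\text{on cell }k.$$

**Lemma 4:** *Measure excess cost from the Bayes cost.*

*(a) If $6lw_k\beta_k^2\le1$ for all $k$, then every method has expected excess at least $\frac M4\sum_kw_k\beta_k$ under some $P_b$.*

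*(b) Let $w_k=1/m$ and $\beta\le\beta_k\le2\beta$, where $\beta=8\epsilon/M$. A method that succeeds under every $P_b$ has*

$$l\ge\frac{M^2}{3840\,\epsilon^2}\Big[m+\ln\frac1\delta\Big].$$

*Proof:* Let $e_k$ be the probability, given that $u$ lies in cell $k$, that the returned rule disagrees with the Bayes rule. The excess is $M\sum_kw_k\beta_ke_k$. Reversing $b_k$ replaces $e_k$ by $1-e_k$. The two sample distributions have Kullback–Leibler divergence

$$lw_k\beta_k\ln\frac{1+\beta_k}{1-\beta_k}\le3lw_k\beta_k^2.$$

Pinsker's inequality therefore gives, for uniformly random $b$,

$$\mathbf E\,e_k\ge\tfrac12\Big(1-\sqrt{3lw_k\beta_k^2/2}\Big). \tag{2.4}$$

This proves (a).

In (b), an excess of at most $\epsilon$ forces the average $\bar e$ of the $e_k$ to be at most $1/8$. So $\mathbf E\bar e\le1/8+\delta\le1/4$, and (2.4) gives $24l\beta^2\ge m$.

The method also distinguishes $b=(1,\dots,1)$ from $-b$ with both error probabilities at most $\delta$. The divergence between these sample distributions is at most $12l\beta^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-12l\beta^2}$. Since $\delta\le1/8$, this gives $36l\beta^2\ge\ln(1/\delta)$. Adding the two bounds proves (b). ∎

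## III. Optimal Sample-Based Fusion Rules

As in [15], let $\hat p$ minimize the empirical cost

$$\hat C(q)=\frac1l\sum_{i=1}^lc(q,z^i). \tag{3.1}$$

If the minimum is not attained, take a point within $\eta$ of the infimum and add $\eta$ to the bounds on the excess cost.

**Theorem 1:** *(a) Suppose $c(q,z)\in[0,M]$ and $V_d(c(\cdot,z)/M)\le V(z)$, where $1\le V(z)<\infty$ and $\mathbf E\,V(z)\le V$. If*

$$l\ge\frac{M^2}{\epsilon^2}\Big[2400\,n\ln(300\,dV)+50\ln\frac1\delta\Big], \tag{3.2}$$

*then $\mathbf P[C(\hat p)-C^*>\epsilon]\le\delta$.*

*(b) For all $n,d,V\ge1$ and all sufficiently large $N$, there is a deterministic rule with $V_d(r(\cdot,u))\le V$ for every $u$, for which the following holds. A method that succeeds whenever some $r(p,\cdot)$ is Bayes optimal has*

$$l\ge\frac{M^2}{3840\,\epsilon^2}\Big[\frac n4\log_2(2dV)+\ln\frac1\delta\Big].$$

*Proof:* (a) Let $h_q(z)=c(q,z)/M$. Fix the sample and put $\hat V=\frac1l\sum_iV(z^i)$. Let $Q$ be a finite set whose functions $h_q$ are at pairwise empirical $L^2$ distance greater than $\alpha$.

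Apply Lemma 1 to $q\mapsto h_q(z^i)$ with $\eta=\alpha^2/2$, obtaining $\mu_i$. Set $\mu=\sum_iV(z^i)\mu_i/(l\hat V)$. For distinct $q,q'\in Q$,

$$\alpha^2<\frac1l\sum_i|h_q(z^i)-h_{q'}(z^i)|^2\le\hat V\rho_\mu(q,q')+\frac{\alpha^2}2,$$

because each increment is at most 1. Lemma 3 gives $D(\alpha)\le(40d\hat V/\alpha^2)^{4n}$. By (2.3) and Jensen's inequality,

$$\mathrm{Rad}\le\frac{12}{\sqrt l}\sqrt{4n[\ln(40d\hat V)+2]}\le24\sqrt{\frac{n\ln(300d\hat V)}l}. \tag{3.3}$$

Fix $q^*$ and define

$$F=\sup_q[C(q)-\hat C(q)]-[C(q^*)-\hat C(q^*)].$$

Then $C(\hat p)-C(q^*)\le F$. Put $A=n\ln(300dV)$ and $B=\ln(1/\delta)$. By (2.3), (3.3) and concavity in $\hat V$, we have $\mathbf EF\le48M\sqrt{A/l}$.

Changing one example changes $F$ by at most $2M/l$. The bounded differences inequality [5, Chapter 6] gives $\mathbf P[F>\mathbf EF+t]\le e^{-lt^2/(2M^2)}$. So, with probability at least $1-\delta$,

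$$F\le\frac M{\sqrt l}\big(48\sqrt A+\sqrt{2B}\big)\le\frac M{\sqrt l}\sqrt{2400A+50B}\le\epsilon.$$

The middle step is the Cauchy–Schwarz inequality, since $48^2/2400+2/50=1$. Finally, let $C(q^*)$ decrease to $C^*$.

(b) Let $s=s(V)$ be the largest integer with $2^s-1\le d\lfloor V\rfloor$. Then $s\ge1$ and $2^{s+3}>2dV$, so

$$s(V)\ge\tfrac14\log_2(2dV). \tag{3.4}$$

For $a\le s$, divide the $2^a-1$ multiples of $2^{-a}$ in $(0,1)$ into at most $\lfloor V\rfloor$ groups $G$, each of size at most $d$. Let $r_{i,a}(q)$ be the parity of the hard tests $\mathbf 1\{-\prod_{t\in G}(t-q_i)>0\}$. By fact (i), $V_d(r_{i,a})\le V$. When $q_i$ is not dyadic, $r_{i,a}(q)$ is the $a$th binary digit of $q_i$.

Let $u$ be uniform on $ns$ outputs labeled $(i,a)$, and put $r(q,(i,a))=r_{i,a}(q)$. Set $r=0$ at unused outputs. Every decision table on the labeled outputs occurs for some $q$. Lemma 4(b) applies with $m=ns$. ∎

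Lemma 1 and part (a) remain valid, with the same proofs and constants, if the increments of $h$ are squared in (2.1) and in the lemma. The bound therefore also covers some costs of unbounded variation, such as Hölder functions of exponent $\frac12$.

In part (b), the parameter can be made a vector of observable probabilities, as in [15]. Replace $q_i$ by $q_i/\eta$ in the rule, and add $n$ independent, uninformative detectors that fire with probabilities $p_i\le\eta$. The variation bound is unchanged. The probability that any added detector fires in the sample is at most $nl\eta$, which can be made arbitrarily small.

We next show that axis-parallel paths do not suffice.

**Theorem 2:** *For every $n\ge2$, $N\ge1$ and $\epsilon$, there are a function $R(q,u)$ and a family of distributions with the following properties.*

- *$R$ is 3-Lipschitz and nondecreasing in each coordinate of $q$, and the cost (1.1) is monotone in each coordinate.*
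- *For every distribution in the family, $R(p,u)>0$ is the Bayes test, where $p$ consists of the probabilities of fixed observable events.*
- *A method that succeeds on the whole family has $l\ge M^2[2^N+\ln(1/\delta)]/(3840\,\epsilon^2)$.*

*Proof:* Extra coordinates can be ignored, so let $n=2$. Use Lemma 4(b) with one cell for each of the $2^N$ outputs. Choose the $\beta_u\in[\beta,2\beta]$ linearly independent over the rationals. The priors

$$t_b=P_b(H_1)=\tfrac12+2^{-N-1}\sum_ub_u\beta_u$$

are then distinct. Choose polynomials $\psi_u$ with $\psi_u(t_b)=b_u$ for all $b$, and put

$$R(q,u)=q_1+q_2-1+\eta\,\psi_u(q_1).$$

Take $\eta>0$ so small that $\eta|\psi_u'|<1$ on $[0,1]$ for all $u$. This gives the first property. At $p=(P_b(H_1),P_b(H_0))$ we have $R(p,u)=\eta b_u$, which gives the second. Lemma 4(b) gives the third. ∎

Since (1.2) does not involve $N$, it fails for large $N$. Its proof uses the fact that composition with one fixed monotone function does not increase pseudo-dimension. That fact does not apply to coordinatewise monotone functions that vary with $u$. There is no conflict with [14], where the sample size depends on the magnitude of $R$.

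The mean in Theorem 1 can be dominated by rare outputs of very large variation. To account for these, define for $j\ge0$

$$A_j=\{z:2^j\le\log_2(2dV(z))<2^{j+1}\},\qquad\lambda_j=\mathbf P(A_j),$$

and put

$$\Psi(l)=\sum_{j\ge0}\min\Big\{\lambda_j,\sqrt{2^jn\lambda_j/l}\Big\}.$$

**Theorem 3:** *(a) For $c$ and $V(z)$ as in Theorem 1(a), and every $l\ge1$,*
$$\mathbf E\,C(\hat p)-C^*\le125\,M\Psi(l).$$

*(b) Fix $n$, $d$ and a finitely supported distribution on $[1,\infty)$. For sufficiently large $N$, there are a distribution of $u$, a function $V(u)$ with the prescribed distribution, and a deterministic rule with $V_d(r(\cdot,u))\le V(u)$, for which the following holds. For every $l$ and every method, some conditional distribution of $H$ makes a rule $r(p,\cdot)$ Bayes optimal and gives expected excess at least $M\Psi(l)/84$.*

*Proof:* (a) The expected excess is at most $\mathbf E\sup_q[C(q)-\hat C(q)]$. Split $c$ into the costs $c\mathbf 1_{A_j}$, and bound the supremum by the sum of the corresponding suprema. Since $0\le c\le M$, the $j$th term is at most $M\lambda_j$.

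On $A_j$ we have $\ln(300dV(z))\le6.5\cdot2^j$. Let $l_j$ examples fall in $A_j$. Applying (3.3) to these examples bounds Rad for the class $\{h_q\mathbf 1_{A_j}\}$ by $(24/l)\sqrt{6.5\cdot2^jnl_j}$. Since $\mathbf E\sqrt{l_j}\le\sqrt{l\lambda_j}$, the $j$th term is also at most $125M\sqrt{2^jn\lambda_j/l}$, by (2.3).

(b) Group the prescribed values $v$ by the index $j$ above. Merge groups 0, 1 and 2 into a single group numbered 2. Call the resulting masses $\lambda_j'$, and discard empty groups. Put $I_2=\{1\}$, and $I_j=\{2^{j-3}+1,\dots,2^{j-2}\}$ for $j\ge3$. These sets are disjoint. By (3.4), $a\le s(v)$ whenever $v$ is in group $j$ and $a\in I_j$.

Generate $u=(v,i,a)$ by drawing $v$ from the prescribed distribution and then drawing $(i,a)$ uniformly from $\{1,\dots,n\}\times I_j$, where $j$ is the group of $v$. Set $V(u)=v$. At $u$, use the digit rule $r_{i,a}$ built in Theorem 1(b) for the value $v$.

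Take the pairs $(i,a)$ as cells. Every assignment of decisions to cells occurs for some $q$. Group $j$ has $m_j=n|I_j|\ge2^jn/8$ cells, each of mass $\lambda_j'/m_j$. Give them the bias

$$\beta_j=\min\Big\{\tfrac12,\sqrt{m_j/(6l\lambda_j')}\Big\}.$$

Lemma 4(a) gives expected excess at least

$$\frac M4\sum_{j\ge2}\lambda_j'\beta_j\ge\frac M{28}\sum_{j\ge2}\min\Big\{\lambda_j',\sqrt{2^jn\lambda_j'/l}\Big\}.$$

The merged term is at least each of the first three terms of $\Psi(l)$, which proves (b). ∎

Finally, we use soft tests to implement Bayes rules. Suppose each example is governed by a fresh hidden vector $x\in\{0,1\}^n$, whose coordinates are independent with unknown means $p_i$. The conditional distribution $K(u,H\mid x)$ is known and arbitrary. This covers independent detectors, shared failures, and every Bayesian network on binary nodes with $n$ unknown table entries, hidden nodes included. Sample sizes for learning such networks were studied by Dasgupta [7].

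Let $P_q$ be the distribution of $z$ when the means are $q$. The Bayes test is $R(p,u)>0$, where

$$R(q,u)=\sum_{j=0}^1(C_{0j}-C_{1j})P_q(u,H_j)$$

is multi-affine in $q$. Put $\kappa_u=\max_xK(u\mid x)$ and $\kappa=\sum_u\kappa_u$. Then $1\le\kappa\le2^N$. We have $\kappa=1$ when the hidden events affect only the conditional distribution of $H$ given $u$.

**Theorem 4:** *In this model let $d=\min\{n,\lceil\log_2(\kappa M/\epsilon)\rceil\}$. There is a rule, possibly randomized, for which empirical minimization comes within $\epsilon$ of the Bayes cost with probability at least $1-\delta$ whenever*

$$l\ge\frac{2M^2}{\epsilon^2}\Big[2400\,n\ln(300d)+50\ln\frac1\delta\Big].$$

*Conversely, for every $n$ and $\epsilon$ there is a system with $\kappa=1$ for which a method that has this guarantee for all $p$ needs*

$$l\ge\frac{M^2}{3840\,\epsilon^2}\Big[\frac n{32}\log_2(2d)+\ln\frac1\delta\Big].$$

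*Proof:* If $d=n$, then $\mathbf 1\{R(q,u)>0\}$ is a hard test of order $d$, and Theorem 1(a) applies with $V=1$.

Otherwise, discard outputs with $\kappa_u=0$ and use

$$r(q,u)=\phi\big(2^dR(q,u)/(M\kappa_u)\big).$$

This is a soft test, since $|R(q,u)|\le M\kappa_u$. As $|t|\,|\phi(t)-\mathbf 1\{t>0\}|\le1/8$ for all $t$, its excess at $q=p$ is

$$\sum_u|R(p,u)|\,\big|r(p,u)-\mathbf 1\{R(p,u)>0\}\big|\le\kappa M2^{-d}/8\le\epsilon/8.$$

Apply Theorem 1(a) with $V=1$ and precision $7\epsilon/8$.

For the converse, let $\beta=8\epsilon/M$. We construct $m\ge(n/32)\log_2(2d)$ multi-affine functions $f_u$ with $|f_u|\le1$, such that $(f_u(q))_u$ attains every vector in $\{-\beta,\beta\}^m$. Given these, let $u$ be uniform on $m$ outputs, independently of $x$, and put $K(H_1\mid u,x)=(1+f_u(x))/2$. Then $\kappa=1$ and $P_q(H_1\mid u)=(1+f_u(q))/2$, so Lemma 4(b) finishes the proof.

Let $k_0=\min\{n,\log_6(1/\beta)\}$, so that $d\le4+3k_0$. If $k_0<4$, the $n$ functions $\beta(2q_i-1)$ suffice. Otherwise let $k=4^s$ be the largest power of 4 not exceeding $k_0$. On a block of $k$ coordinates, define the multi-affine functions

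$$E_{i,a}(q)=\frac{\prod_{j\ne i}(kq_j-a)}{\prod_{a'\ne a}(a'-a)},$$

where all indices range over $\{1,\dots,k\}$. If $q_j=\sigma(j)/k$ for a permutation $\sigma$, then $E_{i,a}(q)=\mathbf 1\{\sigma(i)=a\}$. On the whole cube,

$$\sum_a|E_{i,a}(q)|\le\frac{(2k)^{k-1}}{(k-1)!}\le6^k\le\frac1\beta.$$

Identify the values $a\in\{1,\dots,k\}$ with the points $(a_1,a_2)$ of the plane over the field with $\nu=2^s$ elements. Assign to each $i\le k/2$ a slope $\theta_i$, using every field element $\nu/2$ times. Fix a bijection between the field and $\{-1,1\}^s$, and let $\xi_i(a)$ be the string corresponding to $a_2-\theta_ia_1$. Put

$$f_{i,t}=\beta\sum_a\xi_i(a)_t\,E_{i,a},\qquad i\le k/2,\quad t\le s.$$

These functions are bounded by 1.

Given target strings $b_i$, we need a permutation with $\sigma(i)$ on the line $\{a:\xi_i(a)=b_i\}$ for each $i\le k/2$. Any line occurs for at most $\nu/2$ indices. Suppose a set of indices involves $j$ distinct lines, and put $j'=\min\{j,\nu\}$. The set has at most $j'\nu/2$ members. Distinct lines share at most one point, so its lines cover at least $j'\nu-\binom{j'}2\ge j'\nu/2$ points. Hall's marriage theorem gives distinct representatives, which extend to a permutation $\sigma$. At $q=\sigma/k$ we have $f_{i,t}(q)=\beta(b_i)_t$.

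Using $\lfloor n/k\rfloor$ disjoint blocks gives

$$m=\lfloor n/k\rfloor\frac k4\log_2k\ge\frac n8\log_2k.$$

Since $k\ge4$ and $d\le13k$, we have $\log_2(2d)\le4\log_2k$. This gives the required $m$. ∎

For systems with $\kappa\le M/\epsilon$, the worst-case sample size is therefore of order

$$\frac{M^2}{\epsilon^2}\Big[n\min\Big\{\ln(2n),\ \ln\ln\frac M\epsilon\Big\}+\ln\frac1\delta\Big].$$

This bound does not hold for arbitrary empirical minimizers of the unsmoothed test $R(q,u)>0$. For $n\ge5$, apply the construction above to $n-1$ coordinates, with $6^{-n}$ in place of $\beta$. It gives $m=\Omega(n\ln n)$ functions $f_u'$ that realize all sign patterns. Put $f_u=\beta q_n+(1-q_n)f_u'$ and $p_n=1$. The unsmoothed tests now realize every decision table, so the majority label at each $u$, with fair tie-breaking, is an empirical minimizer. The true distribution is $P_b$ with $b=(1,\dots,1)$. By symmetry, majority voting performs equally under every $P_b$, so Lemma 4(b) shows that it needs $\Omega((M/\epsilon)^2n\ln n)$ examples. At fixed precision, the random threshold saves a factor of order $\ln n$ on this system.

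## IV. Conclusions

With two or more unknown probabilities, bounded variation in each one does not prevent the sample size from growing exponentially with the number of detectors. Bounded crossing variation does, and under it empirical minimization attains the optimal worst-case order (1.3). The same method is minimax optimal, up to constants, for each finitely supported distribution of the variation bound.

The constants have not been optimized, and we give no efficient algorithm for minimizing (3.1). The lower bound in Theorem 4 does not involve $\kappa$, so the optimal dependence on very large $\kappa$ is not settled here.
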